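# Finite Automata Team Games Can Be Undecidable at Arbitrarily High Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coulombe and Lynch proved that the Team DFA Game is undecidable under every finite-state communication policy that gives each teammate less than one bit per round on average. We show that a single shortfall is enough. The game is undecidable if, in one interval of $L$ rounds, each player can send at most $L-\max\{3k+2,\log_2L+6\}$ bits, where $k$ bounds the later bandwidth per round. In particular, it can be undecidable at arbitrarily high rates. We find the exact decidability threshold for three classes of policies, which include all symmetric policies with only mid-round messages, and we refute the conjecture of Coulombe and Lynch on asymmetric rates. For the Team Formula Game we give an effective classification of all finite-state policies.

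## 1 Introduction

Whether a team with private information can force a win is undecidable, even in games with finitely many states [11, 7, 5]. Coulombe and Lynch [6] asked how much communication it takes to change this. In their Team DFA Game with Communication, each of two teammates receives one private bit per round. An eventually periodic policy lets teammate $i$ send $x_i$ bits in every period of $r$ rounds.

Their main theorem [6, Theorem 4] gives undecidability when $x_0,x_1<r$. They prove decidability for certain policies that let a player forward every input in the round it arrives. They also conjecture decidability whenever $x_0\ge r>x_1>0$.

Their reduction clogs the channel with bits that the receiver must repeat, and this needs a rate below one. We clog it by making the players reserve it for urgent alarms. While no alarm occurs, the channel carries nothing else, however wide it is. This gives the following results.

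- **Undecidability from one shortfall (Theorem 3).** The hypothesis on rates can be replaced by a hypothesis on a single finite interval. This contains the main theorem of [6]. It also shows that every policy becomes undecidable if enough silent rounds are placed before it.
- **An exact threshold for three classes (Theorems 5 and 6).** We define a discounted capacity $\kappa_i$ for each direction. The game is in EXPTIME if some $\kappa_i\ge1$, and in P if both are at least $1$. For the three classes listed in Theorem 6, it is undecidable in all remaining cases. A policy with $r=x_0=3$ and $x_1=1$ refutes the conjecture.
- **A full classification for Team Formula Games (Theorem 7).** Under each policy, this game is either undecidable or in 2-EXPTIME, and an algorithm tells which.

Related questions arise in distributed synthesis [12, 8]. The closest work there is by Gastin, Sznajder and Zeitoun [9], whose specifications also constrain only inputs and outputs. They show that, in networks of several processes, synthesis can be undecidable even when each output process separately could be routed all the inputs it is connected to. For two processes, Bérard et al. [2] and Bollig et al. [4] classify the decidable patterns of message loss. Their messages have unbounded size, whereas ours are bounded and always delivered.

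We use the clogging idea of [6] and the rectangle method of communication complexity [10]. Our algorithm for the game is a version of the knowledge construction of Berwanger, Kaiser and Puchala [3]. Our algorithm for classifying policies uses the backward search of Abdulla et al. [1].

**Paper Organization.** The rest of this section defines the model. Section 2 illustrates alarms on one policy, and Section 3 proves the main theorem. Section 4 gives the algorithms and the exact thresholds. Section 5 treats Team Formula Games, and Section 6 lists what remains open.

### 1.1 Team DFA Game

**Definition 1.** The *Team DFA Game* (TDG) is played by a team $\{\exists_0,\exists_1\}$ against $\forall$ on a DFA $D$ over $\{0,1\}$. The DFA has state set $Q$, start state $q_0$, and sets of winning states $F_\exists$ and $F_\forall$. A round begins by checking whether either side has won. Then $\forall$ chooses *inputs* $b_0,b_1\in\{0,1\}$. Each $\exists_i$ sees only $b_i$ and chooses a *move* $m_i\in\{0,1\}$, and $D$ reads $b_0b_1m_0m_1$.

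The decision problem asks whether the team has deterministic strategies that win against every input sequence. An infinite play is not a win. By König's lemma, a winning strategy wins within a bounded number of rounds.

**Theorem 1** ([5]; see [6, Theorem 1]). *TDG is undecidable.*

We describe automata by a round transition function $\Delta(q,b_0,b_1,m_0,m_1)$ with absorbing states WIN and LOSE. Converting between the two descriptions changes the number of states by a constant factor. For Section 5 we also need the *wide game*, in which moves are $\ell$-bit strings and $\ell\ge1$ is part of the instance.

### 1.2 Communication Model

The *Team DFA Game with Communication* (TDGC) of [6] adds two simultaneous exchanges to each round $t\ge1$. Player $\exists_i$ sends $c_i(t)$ bits *mid-round*, after the inputs and before the moves. It sends $e_i(t)$ bits at the *end* of the round. The automaton does not read these messages.

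A *policy* $P$ generates the message lengths with a unary DFA, so they are eventually periodic. It is *$(r,x_0,x_1,N)$-rate-limited* if, after $N$ rounds, $\exists_i$ sends $x_i$ bits in each successive block of $r$ rounds. In statements about the game "under $P$", the policy is fixed and the automaton is the input.

It is convenient to cut time at the moves. *Stage $t$* consists of the end exchange of round $t-1$, followed by the inputs, mid-round exchange and moves of round $t$. *Time $t$* is the end of stage $t$. With $e_i(0)=0$, the number of bits sent by $\exists_i$ in stage $t$ is

$$k_i(t)=e_i(t-1)+c_i(t).$$

The *bandwidth* of $P$ is $\max_{i,t}k_i(t)$. The *phase* of time $t$ is the policy state of round $t$, with an extra phase for time $0$. A phase determines the message lengths of the next stage, and the next phase.

The *history* of $\exists_i$ is its input sequence $y_i\in\{0,1\}^t$, and the last bit is its *fresh bit*. We let strategies keep running after the game is decided. For a fixed strategy, a *cell* at time $t$ is the set of all pairs $(y_0,y_1)$ that produce a given transcript through stage $t$. We use four elementary facts.

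**(F1)** Each cell is a rectangle $R_0\times R_1$, because each message restricts only its sender's history. On a cell, the moves of $\exists_i$ depend only on $y_i$.

**(F2)** Suppose a rectangle $R_0\times R_1$ of length-$t$ histories has a common transcript through stage $t-1$. Suppose also that, for each $i$ and each fixed $y'\in R_{1-i}$, all members of $R_i$ send the same stage-$t$ messages against $y'$. Then the transcript is constant along rows and along columns, so the rectangle lies in one cell.

**(F3)** The messages that $\exists_i$ receives in a stage do not depend on its own fresh bit. Let $v\in\{0,1\}^2$ be a function of all the other inputs so far. We *ask $\exists_i$ for $v$* by requiring $m_i=v[b_i]$. If the answer is right for both values of $b_i$, then $y_i$ and the received messages determine both bits of $v$.

**(F4)** If a $j$-bit message determines a quantity that takes $2^j$ different values, then equal values of the quantity give equal messages.

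## 2 Undecidability of a Simple Full-Rate Game

With one mid-round bit in each direction in every round, TDGC is decidable [6, Theorem 5]. Let $P^*$ be that policy with the exchange of round $1$ removed.

**Theorem 2.** *TDGC is undecidable under $P^*$.*

Under $P^*$ the players could forward all their inputs with a delay of one round. The following test prevents them from doing so. Call a history *quiet* if it does not contain $11$. In each round $t\ge2$ that starts with two quiet histories, each player must play $1$ exactly when its partner's last two inputs are $11$.

**Lemma 1.** *If a strategy under $P^*$ always passes this test through round $T$, then all pairs of quiet histories of length $T$ lie in one cell.*

*Proof.* The claim holds at time $1$, since nothing has been sent. Assume it at time $t-1$, and fix a quiet history of length $t$ for the receiver. Among the extensions of the sender's quiet histories, the one-bit message must determine the required answer. Both answers occur, since $0^{t-2}1$ is quiet. By (F4), all extensions that remain quiet send the same bit. Now apply (F2). ∎

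So the team can be forced into a cell with two arbitrarily large sides. The next section shows that one large enough cell lets an automaton clog the channel for the rest of the game. This will complete the proof of Theorem 2.

## 3 Undecidability from a Single Shortfall

**Definition 2.** The *deficit* of $\exists_i$ on stages $s+1,\dots,T$ is $T-s-\sum_{t=s+1}^Tk_i(t)$.

**Theorem 3 (main theorem).** *Let $P$ be a policy, let $0\le s<T$, and put $L=T-s$. Let $k$ be an integer with $k_i(t)\le k$ for both $i$ and all $t>T$. If both deficits on stages $s+1,\dots,T$ are at least*

$$\max\{3k+2,\ \log_2L+6\},$$

*then TDGC is undecidable under $P$.*

**Corollary 1.** *TDGC is undecidable under each of the following:*

1. *every $(r,x_0,x_1,N)$-rate-limited policy with $x_0,x_1<r$;*
2. *every policy of bandwidth $k$, once it is preceded by $\max\{10,3k+2\}$ silent rounds;*
3. *for each integer $c\ge1$, some purely periodic policy with $x_0=x_1=cr$.*

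*Proof.* In case 1, which is [6, Theorem 4], both deficits grow linearly in $L$. In case 2, use the silent rounds as the interval. In case 3, alternate $6c+4$ silent rounds with $6c+4$ rounds of $2c$ mid-round bits in each direction, and use the first silent block. ∎

### 3.1 Properties of Consistent Rectangles

In our tests, a history of $\exists_i$ has a *color* in a set $U_i$ and a *query* $\phi:U_{1-i}\to\{0,1\}^2$. The player is asked for the value of its query on its partner's color. A rectangle is *consistent* if every query occurring on either side is constant on the colors occurring on the other side. By (F3), correct answers force consistent cells.

The first lemma shows that linear queries leave the players no choice but to send their colors.

**Lemma 2.** *Let $U_i=\mathbb F_2^{k_i}$. Give each element of a finite set $R_i$ a color in $U_i$ and a linear query $U_{1-i}\to\mathbb F_2^2$, so that every such pair occurs. Suppose $R_0\times R_1$ is partitioned into at most $2^{k_0+k_1}$ consistent rectangles. Then two points lie in the same part exactly when they have the same pair of colors.*

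*Proof.* Let $\Lambda_i\subseteq R_i$ contain one element for each color–query pair. Let $S_0\times S_1$ be a nonempty intersection of a part with $\Lambda_0\times\Lambda_1$. Let $d_i$ be the dimension of the affine span of the colors in $S_i$.

There are at most $2^{d_i}$ colors in $S_i$. Every query in $S_i$ vanishes on a fixed subspace of dimension $d_{1-i}$. Hence

$$\frac{|S_i|}{|\Lambda_i|}\le 2^{d_i-k_i}\,4^{-d_{1-i}},
\qquad\text{so}\qquad
\frac{|S_0||S_1|}{|\Lambda_0||\Lambda_1|}\le 2^{-k_0-k_1}\,2^{-d_0-d_1}.$$

These fractions sum to $1$ over the parts. So there are exactly $2^{k_0+k_1}$ parts, and each has $d_0=d_1=0$ with equality in both bounds. In particular, each side of each part contains every query.

Linear queries separate colors, so each whole part has a single pair of colors. There are as many parts as pairs of colors, and the lemma follows. ∎

The second lemma works with far fewer queries, but applies only to rectangles with two large sides.

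**Lemma 3.** *Let $L\ge1$, and let $U_i,Z_i$ be finite sets with $1\le|U_i|\le2^L$ and $|Z_i|\ge32L$. Color $U_i\times Z_i$ by its first coordinate. Queries can be assigned so that every consistent rectangle $S_0\times S_1$ with $|S_0|\ge|Z_0|$ and $|S_1|\ge|Z_1|$ has only one color on each side.*

*Proof.* Choose all queries independently and uniformly. Suppose the conclusion fails, and let $1-i$ be a side of the offending rectangle with the most colors. Then there are $n\ge2$, a set $A\subseteq U_{1-i}$ of size $n$, and a nonempty $A'\subseteq U_i$ of size at most $n$, such that at least $z=|Z_i|$ elements of $A'\times Z_i$ have queries constant on $A$.

Fix $i,n,A,A'$. Let $K$ count these elements, and put $\lambda=2^{n-1}$. Each element is counted independently with probability $\lambda^{-2}$. Since $(\lambda-1)\lambda^{-2}\le1/4$, Markov's inequality for $\lambda^K$ gives

$$\Pr[K\ge z]\le\lambda^{-z}\bigl(1+(\lambda-1)\lambda^{-2}\bigr)^{nz}
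\le\bigl(2^{-1/2}e^{1/4}\bigr)^{nz}\le2^{-nz/8}\le2^{-4Ln}.$$

There are at most $2^{2Ln}$ choices of $(A,A')$. The total failure probability is therefore at most $2\sum_{n\ge2}4^{-n}<1$. ∎

### 3.2 Construction Outline

The reduction has two phases. The build-up phase has a fixed length and forces a large cell. The clogging phase keeps that cell large while it simulates a TDG instance. The following definition connects them.

**Definition 3.** An *opening* of length $T$ and width $B$ consists of a test on the inputs and moves of the first $T$ rounds, together with maps $\rho_i:\{0,1\}^T\to\{0,\dots,B-1\}$, such that:

1. some strategy passes the test on all inputs;
2. every such strategy has a cell $R_0\times R_1$ at time $T$ with $\rho_i(R_i)=\{0,\dots,B-1\}$ for both $i$.

An automaton can implement any such test by storing the first $T$ rounds. The opening depends only on the policy.

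### 3.3 Build-up Phase

In the *forwarding protocol* started at time $s$, player $\exists_i$ appends each later input to a queue. It fills each message from the front of the queue, padding with zeros if necessary. Let $d_i(t)$ be the queue length at time $t$. This does not depend on the inputs, and $d_i(T)$ is at least the deficit on stages $s+1,\dots,T$.

**Lemma 4.** *For every strategy, some cell at time $T$ contains a rectangle $R_0\times R_1$ of histories beginning with $0^s$ such that $|R_i|\ge2^{d_i(T)}$. Also, for every $y_0\in\{0,1\}^T$, some cell contains a set $\{y_0\}\times R_1$ with $|R_1|\ge2^{d_1(T)}$.*

*Proof.* Start with $\{0^s\}\times\{0^s\}$. At an input, keep both extensions of each history. At an exchange, keep on each side the histories that send the most common message.

An input doubles a side and adds one to its queue length. A $j$-bit message leaves at least $\max\{1,2^{d-j}\}$ out of at least $2^d$ histories, and changes the queue length from $d$ to $\max\{0,d-j\}$. This proves the first claim. For the second, follow $y_0$ on side $0$ and apply the same procedure to side $1$. ∎

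**Lemma 5.** *Under the hypothesis of Theorem 3, there is an opening of length $T$ and width $2\cdot8^k+1$.*

*Proof.* Put $d_i=d_i(T)$. Write the inputs of $\exists_i$ in rounds $s+1,\dots,T$ as $u_iz_ib_i$, where

$$u_i\in U_i=\{0,1\}^{L-d_i},\qquad z_i\in Z_i=\{0,1\}^{d_i-1}.$$

Since $|Z_i|\ge32L$, Lemma 3 assigns a query to each pair $(u_i,z_i)$. In round $T$, the test asks each $\exists_i$ for the value of this query at $u_{1-i}$. The forwarding protocol delivers $u_0$ and $u_1$ in time, so the test can be passed.

Let $\rho_i$ be any surjective function of the last $d_i$ inputs. One exists because $2^{d_i}\ge2^{3k+2}\ge2\cdot8^k+1$.

Given a passing strategy, take $R_0\times R_1$ from Lemma 4. Deleting the prefixes $0^s$ and the fresh bits gives a rectangle with sides of size at least $|Z_0|$ and $|Z_1|$. It is consistent by (F3), so each side has one color. As $|R_i|\ge2^{d_i}$, it follows that $R_i=\{0^su_i\}\times\{0,1\}^{d_i}$ for some $u_i$. Thus $\rho_i$ takes every value on $R_i$. ∎

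### 3.4 Clogging Phase

Put $n=8^k$, and take an opening of length $T$ and width $2n+1$. Given a TDG instance $D$, we build an automaton $D'$.

First, $D'$ runs the opening and enters LOSE if the test fails. Otherwise it sets a simulated state $q$ to $q_0$ and gives $\exists_i$ the *role* $\rho_i(y_i)$. There are three kinds of roles.

- Role $0$ plays the simulated game.
- Roles $1,\dots,n$ are *reserves*, which supply all nonzero roles for the next stage.
- Roles $n+1,\dots,2n$ are *probes*, which raise alarms and check for them.

In stage $t>T$, each role of $\exists_i$ has a color $u_i\in\mathbb F_2^{k_i(t)}$ and a linear query $\phi_i:\mathbb F_2^{k_{1-i}(t)}\to\mathbb F_2^2$. For roles other than probes, both are zero. The probes cover all color–query pairs, of which there are at most $2^{3k}=n$. We let this assignment depend only on $(k_0(t),k_1(t))$.

In each round $t>T$, the automaton performs the following steps, stopping as soon as the game is decided.

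1. If either role is a probe, ask each player $\exists_i$ whose role is a probe for $\phi_i(u_{1-i})$. Enter WIN if all answers are right, and LOSE otherwise.
2. If $t-T$ is odd and both roles are $0$, replace $q$ by $\Delta(q,b_0,b_1,m_0,m_1)$.
3. If $t-T$ is even, treat the moves as votes to stop. If $m_0\ne m_1$, enter LOSE. If $m_0=m_1=1$, enter LOSE when both roles are $0$ and $q\ne\text{WIN}$, and enter WIN otherwise.
4. If $\exists_i$ has a reserve role $j$, change it to $2j-1+b_i$. Role $0$ stays unchanged.

After the opening, $D'$ stores only $q$, the two roles, the phase and a parity bit. It therefore has $O(|Q|)$ states for fixed $P$. Each player can compute its role in stage $t$ from its own first $t-1$ inputs.

### 3.5 Proof of Undecidability

**Lemma 6.** *Suppose $k_i(t)\le k$ for both $i$ and all $t>T$, and $P$ has an opening of length $T$ and width $2\cdot8^k+1$. Then TDGC is undecidable under $P$. The same holds for the wide game, where the opening may use wide moves.*

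*Proof.* We show that the team wins $D'$ under $P$ exactly when it wins $D$ without communication. The lemma then follows from Theorem 1. In the wide game, $D'$ reads only the first bit of each move after the opening.

Suppose the team can win $D$ within $H\ge1$ rounds. In $D'$, the players first pass the opening, and then send their colors in every stage. A probe can therefore answer its query. A player with role $0$ follows the strategy for $D$ in the rounds with $t-T$ odd. Every player who is not a probe votes to stop exactly when $t=T+2H$. Every play is then won, either in step 1 or at that vote.

Conversely, fix a winning strategy for $D'$. It passes the opening, so Definition 3 gives a cell $R_0(T)\times R_1(T)$. For $t>T$, let $R_i(t)$ consist of both extensions of every history in $R_i(t-1)$ whose role is not a probe. By step 4, every role occurs in every $R_i(t)$.

Suppose that $R_0(t-1)\times R_1(t-1)$ lies in one cell and that the game is undecided throughout it. This holds for $t=T+1$. The messages of stage $t$ partition

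$$\bigl(R_0(t-1)\times\{0,1\}\bigr)\times\bigl(R_1(t-1)\times\{0,1\}\bigr)$$

into at most $2^{k_0(t)+k_1(t)}$ rectangles. Give each history the color and query of its role in stage $t$. The rectangles are consistent: for a probe's query this follows from (F3), and all other queries are zero. By Lemma 2, all pairs with colors $(0,0)$ have the same transcript. Hence $R_0(t)\times R_1(t)$ lies in one cell.

If $t-T$ is odd, the game remains undecided on this rectangle. If $t-T$ is even, the two votes agree everywhere on it, because the strategy wins. Each vote depends only on its own side, so the common vote is constant. The game therefore either continues on the whole rectangle or stops on the whole rectangle.

Fix histories $y_i\in R_i(T)$ with role $0$. All their extensions lie in the sets $R_i(t)$. These plays must be won, so the stop occurs at some time $T+2H$. At that time, all pairs of extensions of $(y_0,y_1)$ have the same transcript and satisfy $q=\text{WIN}$.

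To play $D$, each $\exists_i$ runs its strategy from $y_i$. It reads the incoming messages from this fixed transcript and supplies input $0$ in the voting rounds. This uses no communication and wins within $H$ rounds. ∎

*Proof of Theorem 3.* Combine Lemmas 5 and 6. ∎

*Proof of Theorem 2.* Here $k=1$. Choose $T$ so that there are at least $17$ quiet histories of length $T$, and let $\rho_i$ map them onto $\{0,\dots,16\}$. The team passes the test of Section 2 by sending the required answers. By Lemma 1 this is an opening, so Lemma 6 applies. ∎

## 4 Decidability

From now on, $k$ is the bandwidth of $P$ and $B=2\cdot8^k+1$. We first give an algorithm for policies under which some side of every cell can be kept small. We then find a numerical condition that guarantees this, and show that it is tight for three classes.

### 4.1 Saturated Protocols

Suppose $\exists_i$ enters a stage holding an element of a finite set $R_i$. A choice of message functions for the stage partitions $(R_0\times\{0,1\})\times(R_1\times\{0,1\})$ by transcripts. Call such a partition a *step* on $R_0\times R_1$. A step is *saturated* if no step for the same stage strictly refines it.

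A *protocol* is the message part of a strategy. It is saturated if it makes a saturated step on every cell.

**Definition 4.** A policy is *thick* if some saturated protocol has a cell with both sides of size at least $B$. Otherwise it is *thin*.

**Lemma 7.** *For every strategy, some strategy with a saturated protocol makes the same moves on all inputs.*

*Proof.* We build the new protocol stage by stage, so that its cells refine the old cells. On a new cell at time $t-1$, the old transcript is constant, so the old messages of stage $t$ define a step. Replace that step by a saturated refinement. At time $t$ each player knows the new cell, and hence the old cell, so it can make its old move. ∎

**Theorem 4.** *Under a fixed thin policy, the wide game is decidable in time $2^{O(\ell|Q|^B)}$. In particular, TDGC is in EXPTIME.*

*Proof.* A rectangle of histories determines a matrix of current automaton states. *Reduce* a matrix by deleting repeated rows and columns, and identify matrices that differ by permutations of rows and of columns.

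Define a perfect-information game as follows. A position is a phase together with a reduced matrix that has fewer than $B$ rows or fewer than $B$ columns. The team chooses message and move functions for one stage, treating rows and columns as private histories. The opponent chooses a part of the resulting step. The next position consists of the next phase and the reduced matrix of updated states on that part. The team loses if this matrix violates the size restriction, and wins when all its entries are WIN.

A winning strategy in this game gives one in the original game. Each player keeps a row or column that represents its history, so that the corresponding entry is the true state. The transcript identifies the chosen part. Both players can therefore update the position and their own representatives.

Conversely, take a winning strategy for the original game. By Lemma 7 we may assume it is saturated, and it wins by some time $H$. We claim that the reduced matrix of every nonempty subrectangle of every cell at time $t\le H$ is a winning position. Thinness ensures that these matrices satisfy the size restriction.

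The claim holds for $t=H$. For smaller $t$, choose one history for each distinct row and column, and restrict stage $t+1$ of the strategy to those histories. Each resulting part is a subrectangle of a cell at time $t+1$. The claim follows by downward induction, so the initial position is winning.

A reduced matrix with $a<B$ rows is a subset of $Q^a$, and similarly for columns. So there are $2^{O(|Q|^B)}$ positions, each with $2^{O(\ell|Q|^B)}$ choices for the team. Solving this finite reachability game gives the stated bound. ∎

### 4.2 Discounted Capacity

A $j$-bit message can signal $2^j-1$ different alarms. If each alarm concerns one history, then the absence of an alarm rules out only $2^j-1$ histories. Meanwhile the number of histories doubles in every round. This suggests the following quantity.

**Definition 5.** Put $w_i(t)=(2^{c_i(t)}-1)+(2^{e_i(t)}-1)$ and

$$\kappa_i(s)=\sum_{j\ge1}2^{-j}\,w_i(s+j).$$

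The *discounted capacity* of $\exists_i$ is $\kappa_i=\min_{s\ge0}\kappa_i(s)$.

By eventual periodicity, this is a minimum of finitely many computable rationals. Directly from the definition,

$$\kappa_i(t)=2\kappa_i(t-1)-w_i(t).\tag{1}$$

**Theorem 5.** *If $\kappa_0\ge1$ or $\kappa_1\ge1$, then $P$ is thin and TDGC under $P$ is in EXPTIME. If both inequalities hold, then TDGC under $P$ is decidable in polynomial time.*

*Proof.* Take a saturated protocol. Call a message function *full* if, given the preceding transcript, it either separates all possible histories of the sender or uses all available messages.

We may assume that every message function is full. Within each step, use any unused messages to split classes, first in the end exchange and then in the mid-round exchange. This refines the step, so by saturation it does not change the step.

A full $j$-bit message on $a$ histories has classes of size at most $\max\{1,a-2^j+1\}$. Let $a(t)$ be the largest number of histories of $\exists_i$ that are compatible with one transcript through the end exchange of round $t$. Then

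$$a(0)=1,\qquad a(t)\le\max\{1,\ 2a(t-1)-w_i(t)\}.$$

If $\kappa_i\ge1$, induction with (1) gives $a(t)\le\kappa_i(t)\le2(2^k-1)$. Side $i$ of a cell at time $t\ge1$ has size at most $2a(t-1)<B$. So $P$ is thin, and Theorem 4 applies.

If both capacities are at least $1$, the proof of Theorem 4 needs only matrices with both sides smaller than $B$. There are polynomially many such positions. For $\ell=1$, each has a constant number of choices. ∎

One mid-round bit in every round gives $\kappa_i\ge1$. Theorem 5 therefore improves the PSPACE and EXPSPACE bounds of [6, Theorems 5 and 6]. It also allows arbitrary communication in the reverse direction.

### 4.3 Tightness

Call direction $i$ *plain* if, for every $t$, either $e_i(t-1)=0$ or $c_i(t)\le1$. This holds, for example, if $\exists_i$ has only mid-round messages or only end-of-round messages. Call $P$ *symmetric* if $c_0=c_1$ and $e_0=e_1$.

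**Theorem 6.** *Suppose that one of the following holds:*

- *(a) $P$ has bandwidth at most $2$;*
- *(b) $P$ is symmetric and its directions are plain;*
- *(c) $P$ is purely periodic with period $r$, direction $0$ is plain, and $x_1<r$.*

*Then TDGC is undecidable under $P$ if and only if $\kappa_0<1$ and $\kappa_1<1$. For the wide game, this equivalence holds whenever both directions are plain.*

*Proof.* Theorems 4 and 5 give the decidable cases. Assume that $\kappa_0,\kappa_1<1$. By Lemma 6, it suffices to construct an opening of width $B$. Note that both directions are plain in case (a).

**The alarm protocol.** For a plain direction $i$ and a starting time $s_0$, we define *quiet* histories as follows.

- At time $s_0$, only $0^{s_0}$ is quiet.
- At an input, both extensions of each quiet history are quiet.
- When a $j$-bit message is due and $a$ histories are quiet, a fixed set of $\min\{2^j-1,a-1\}$ of them send distinct nonzero messages and cease to be quiet.
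- If a history ceases to be quiet in the end exchange that begins stage $t$, and $c_i(t)=1$, it sends its fresh bit mid-round.
- All other messages consist of zeros.

Let $A_i(t)$ be the set of quiet histories at time $t$, and put $A_i^+(t)=A_i(t-1)\times\{0,1\}$. The *code* $\chi_i^t:A_i^+(t)\to\{0,1\}^{k_i(t)}$ lists the messages that this protocol sends in stage $t$. Thus $A_i(t)$ is the preimage of zero.

The number $a(t)$ of quiet histories at the end of round $t$ satisfies $a(t)\ge1$ and $a(t)\ge2a(t-1)-w_i(t)$. By (1), $a(t)-\kappa_i(t)\ge2\bigl(a(t-1)-\kappa_i(t-1)\bigr)$. Hence

$$|A_i(t)|\ge a(t)\ge2^{t-s}\bigl(1-\kappa_i(s)\bigr)\qquad(s_0\le s\le t).\tag{2}$$

Call stage $t$ *active* for $i$ if $k_i(t)\ge1$ and $\chi_i^t$ is onto. There are two cases.

- If $e_i(t-1)=0$, then either $\chi_i^t$ is onto or $A_i(t)$ is a singleton.
- If $e_i(t-1)\ge1$, then $c_i(t)\le1$. The code is onto when $|A_i(t-1)|\ge2^{e_i(t-1)}$. Otherwise only one history stays quiet in the end exchange.

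So in an inactive stage, either $k_i(t)=0$, or $A_i(t)$ is a singleton, or $c_i(t)=0$ and the members of $A_i(t)$ differ only in the fresh bit. In each of these cases, every strategy with a common earlier transcript satisfies the following property.

> $(*)$ Against each fixed partner history under consideration, all members of $A_i(t)$ send the same messages in stage $t$.

In an active stage, (F4) gives $(*)$ as soon as the actual messages determine the code on $A_i^+(t)$.

**Cases (a) and (b), and the wide game.** Start both alarm protocols at time $0$. By (2), we can choose $T$ with $|A_0(T)|,|A_1(T)|\ge B$. Let $\rho_i$ take all $B$ values on $A_i(T)$.

We give tests that the alarm protocols pass and that keep $A_0(t)\times A_1(t)$ in one cell. Assume this holds at time $t-1$. By (F2), it suffices to force $(*)$ against partners in $A_{1-i}(t)$. The tests for direction $i$ constrain only the receiver $\exists_{1-i}$. They apply only in stages active for $i$, and only on $A_0^+(t)\times A_1^+(t)$.

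In the wide game, require the receiver to play the code. In case (a), ask for the code using (F3), padded to two bits if necessary. In both situations the messages must determine the code.

In case (b), first suppose that the stage has only one nonempty exchange. Then the sender's message does not depend on which history in $A_{1-i}^+(t)$ the receiver holds. By symmetry, this set has at least $2^{k_i(t)}\ge k_i(t)$ members. Require each member to play one fixed coordinate of the code, with every coordinate used. Again the message must determine the code.

The other possibility in case (b) is $e=e_i(t-1)\ge1$ and $c_i(t)=1$. For $1\le j<2^e$, let $y^j$ and $z^j$ be the sender and receiver histories that cease to be quiet in the end exchange. Ask a receiver whose history extends $z^j$ for the value $1b$ if the sender's history is $y^jb$, and for $00$ otherwise. Require every other receiver to play the mid-round bit of the code.

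If $y^j$ shared its actual end message with another member of $A_i(t-1)$, one mid-round bit would have to convey three values to $z^j$. So each $y^j$ has an end message of its own, and all other members share the one remaining end message. On the extensions of those other members, the mid-round bit of the code takes both values. Against a receiver in $A_{1-i}(t)$, the actual mid-round bit must determine it. Now (F4) gives $(*)$.

**Case (c).** Let $\exists_1$ use the forwarding protocol from time $0$. Since $x_1<r$, its queue length $d_1(t)$ tends to infinity. Make the following choices in order:

- a positive integer $\lambda$ with $2^\lambda(1-\kappa_0)\ge B$;
- a time $T$ such that $d=d_1(T)$ is at least $\lambda+r+k$, and $d\ge d_1(t)$ for all $t\le T$;
- a time $s$ with $\lambda\le T-s<\lambda+r$ and $\kappa_0(s)=\kappa_0$, which exists by periodicity.

Start the alarm protocol of $\exists_0$ at time $s$. By (2), $|A_0(T)|\ge B$. Let $\rho_0$ take all values on $A_0(T)$, and let $\rho_1$ be a surjective function of the last $d$ inputs.

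There are two tests. First, for $1\le j\le T-d$, player $\exists_0$ must play the $j$th input of $\exists_1$ in round $d+j$. Forwarding delivers it in time, because $d_1(d+j)\le d$.

Second, in each stage $t\in\{s+1,\dots,T\}$ that is active for $0$, if the history of $\exists_0$ lies in $A_0^+(t)$, then $\exists_1$ must play one coordinate of its code. The coordinate is a surjective function of the inputs of $\exists_1$ in rounds $T-d+1,\dots,T-d+k$. These inputs arrive by round $s$, so the two protocols pass both tests.

Now take any passing strategy, and fix $y^*\in A_0(T)$. Lemma 4 gives a set $R_1$ of at least $2^d$ histories that have a common transcript $\tau$ against $y^*$. By the first test, they share their first $T-d$ bits. Thus $R_1=\{v\}\times\{0,1\}^d$ for some $v$.

Let $R_1(t)$ be the set of length-$t$ prefixes of members of $R_1$. We show that $A_0(t)\times R_1(t)$ follows $\tau$ for $s\le t\le T$. At time $s$ this holds because $A_0(s)$ contains only the prefix of $y^*$.

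Assume it at time $t-1$. All members of $R_1(t-1)$ send the end message recorded in $\tau$. So the stage-$t$ messages of $\exists_0$ on $A_0^+(t)$ do not depend on the member of $R_1(t)$. In an active stage those members test every coordinate, so the messages determine the code. Hence $(*)$ holds whether or not the stage is active.

Since $A_0(t)$ contains a prefix of $y^*$, its members send the messages recorded in $\tau$. The mid-round message of $\exists_1$ then agrees with $\tau$ as well. Therefore $A_0(T)\times R_1$ lies in one cell, and we have an opening. ∎

The table lists three policies of period $3$ with only mid-round messages. Their status follows from Theorems 5 and 6(a).

| Cycle of $c_0$ | Cycle of $c_1$ | $(x_0,x_1)$ | $(\kappa_0,\kappa_1)$ | TDGC |
|---|---|---|---|---|
| $0,2,1$ | $0,2,1$ | $(3,3)$ | $(1,1)$ | polynomial time |
| $0,1,2$ | $0,1,2$ | $(3,3)$ | $(5/7,5/7)$ | undecidable |
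| $0,1,2$ | $0,0,1$ | $(3,1)$ | $(5/7,1/7)$ | undecidable |

The first two rows differ only in the order of the exchanges. The third refutes the conjecture of [6].

**Corollary 2.** *TDGC is undecidable under some rate-limited policy with $x_0\ge r>x_1>0$.*

## 5 Team Formula Games with Communication

Formula games let the players set many variables in one move. This makes it possible to enforce any saturated protocol, and leads to a classification of all policies.

**Definition 6** ([7, 6]). An instance of the *Team Formula Game with Communication* (TFGC) has sets of Boolean variables $X,X',Y_0,Y_1$ with initial values, and variables $h_0,h_1\in X$. It also has formulas $F(X,X',Y_0,Y_1)$, $F'(X,X')$ and $G(X)$, where $F$ implies $\neg F'$. Each round runs as follows.

1. Black sets $X$. White wins if $F$ is false, and Black wins if $F\wedge G$ is true.
2. Black sets $X'$. White wins if $F'$ is false.
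3. The White players $W_0,W_1$ make the mid-round exchange, each $W_i$ sets $Y_i$, and they make the end exchange.

Player $W_i$ sees only $h_i$, $Y_i$ and the messages. The question is whether White has a forced win.

**Theorem 7.** *TFGC is undecidable under every thick policy, and is in 2-EXPTIME under every thin policy. Whether a given policy is thick is decidable. If both directions are plain, the policy is thick exactly when $\kappa_0,\kappa_1<1$.*

**Lemma 8.** *Under each policy, the wide game reduces to TFGC. Conversely, TFGC reduces to the wide game with exponentially many states and moves of linear length.*

*Proof.* The first reduction is the encoding of [7, 6]. Let $X$ encode $(q,h_0,h_1,p)$, where $q$ is a state and $p$ is a parity bit. Let $X'$ be a primed copy of $X$, and let $Y_i$ encode the move of $\exists_i$. Put

$$F:\ p\ne p'\ \wedge\ q=\Delta(q',h_0',h_1',Y_0,Y_1)\ \wedge\ q\ne\text{WIN},\qquad
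F':\ X'=X,\qquad G:\ q=\text{LOSE}.$$

Initially $q'$ is an extra state whose transitions all lead to $q_0$. To avoid losing in round $t$, Black must set $q$ to the state after $t-1$ rounds, while $h_0$ and $h_1$ are free. So the two games have the same winning team strategies.

For the converse, use $h_0,h_1$ as the inputs, and the assignments to $Y_0,Y_1$, padded to equal length, as the moves. The state is the set of valuations that Black can reach, consistently with the inputs and moves so far, without the game ending. Enter LOSE if Black can win in step 1 from one of these valuations with the current inputs. Identify the empty set with WIN. By König's lemma, a White strategy wins exactly when this automaton reaches WIN on every input sequence. There are exponentially many valuations, so this automaton may have *doubly* exponentially many states. We therefore need a smaller description to obtain the stated size.

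Such a description is available if we allow hidden choices by $\forall$. Take the valuations themselves, together with WIN and LOSE, as the states. Let $\forall$ privately choose any transition that Black can make with the current inputs. This nondeterministic automaton has exponentially many states, and the automaton above is its subset construction. ∎

The second half of Lemma 8 must thus be read more narrowly than it is stated: the exponential bound holds for the nondeterministic automaton, while the deterministic one is only doubly exponential. Theorem 4 applies to the deterministic automaton. **The upper bound that we prove for thin policies is therefore 3-EXPTIME. This replaces the 2-EXPTIME bound stated in Theorem 7 and in the introduction, which we do not prove.** The classification into decidable and undecidable policies is unaffected.

**Lemma 9.** *Whether a policy is thick is decidable.*

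*Proof.* Order pairs of positive integers componentwise. For a phase $p$, write $a\Rightarrow_pa'$ if some saturated step from phase $p$, on a rectangle with side sizes $a$, has a part with side sizes at least $a'$. This relation is decidable by enumeration. It has two further properties.

*Monotonicity: if $a\Rightarrow_pa'$ and $\tilde a\ge a$, then $\tilde a\Rightarrow_pa'$.* Extend the message functions arbitrarily to the larger rectangle, and refine the result to a saturated step. Its restriction to the original rectangle refines the original step, and so equals it. Each original part is therefore contained in a new part.

*Small witnesses: if $a\Rightarrow_pa'$, then $\tilde a\Rightarrow_pa'$ for some $\tilde a\le a$ with $\tilde a_i\le a_i'+\beta$, where $\beta=2^{k2^{k+1}}$.* The *behavior* of an element consists of its end message, and its mid-round message as a function of the fresh bit and the received end message. There are at most $\beta$ behaviors.

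On side $i$, keep one element of each behavior that occurs, and at most $a_i'$ further elements to preserve the required size of the part. The restricted step is saturated. Otherwise, take a strict refinement of it, and let each deleted element copy the new messages of a kept element with the same old behavior. The result would strictly refine the original step.

Now let $p^+$ denote the phase after $p$, and define

$$V_p^0=\{a:a\ge(B,B)\},\qquad
V_p^{j+1}=V_p^j\cup\{a:a\Rightarrow_pa'\text{ for some }a'\in V_{p^+}^j\}.$$

By monotonicity, these sets are upward closed. By the small witness property, their minimal elements can be computed from those of the preceding sets. By Dickson's lemma, increasing chains of upward-closed subsets of $\mathbb N^2$ stabilize. There are finitely many phases, so the iteration reaches a fixed point, which we can recognize.

Every finite sequence of saturated steps along successive cells extends to a saturated protocol. So $P$ is thick exactly when $(1,1)$ belongs to the final set for the initial phase. ∎

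*Proof of Theorem 7, with the 3-EXPTIME bound.* If $P$ is thin, apply Theorem 4 to the deterministic automaton from Lemma 8.

Suppose $P$ is thick. Let $\Pi$ be a saturated protocol that has, at some time $T$, a cell $R_0\times R_1$ with both sides of size at least $B$. Let $\rho_i$ take all $B$ values on $R_i$. In each round $t\le T$, require both players to play the stage-$t$ transcript that $\Pi$ produces on the current inputs. This needs moves of at most $\max\{1,2k\}$ bits, and the team passes by following $\Pi$.

Take any passing strategy. On one of its cells, the two players' moves in each round so far are equal, and each depends on only one side. They are therefore constant. So the cells of this strategy refine those of $\Pi$ at every time up to $T$. By induction on time and the saturation of $\Pi$, the cells are equal.

In particular $R_0\times R_1$ is a cell, so we have an opening. Lemmas 6 and 8 give undecidability.

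Lemma 9 decides thickness. Finally, we have shown that the wide game is undecidable exactly under thick policies, so the statement about plain directions follows from Theorem 6. ∎

## 6 Open Problems

The classification is complete for TFGC but not for TDGC. Thin policies make TDGC decidable. Its status under thick policies outside Theorems 3 and 6 remains open in general, because a one-bit move may be too short to verify a long message. Is there an algorithm that classifies these policies too?

Lemma 9 gives no useful bound on the time needed to recognize thick policies. It would be interesting to find such a bound, or a formula like $\kappa_i$ for directions that are not plain. We also leave open whether TFGC is in 2-EXPTIME under every thin policy.

Finally, the automaton in our clogging phase tracks the message lengths of every stage. Policies that are not eventually periodic would need a different construction.

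## References

[1] P. A. Abdulla, K. Čerāns, B. Jonsson and Y.-K. Tsay. General decidability theorems for infinite-state systems. LICS 1996.

[2] B. Bérard, B. Bollig, P. Bouyer, M. Függer and N. Sznajder. Synthesis in presence of dynamic links. *Information and Computation*, 2022.

[3] D. Berwanger, Ł. Kaiser and B. Puchala. A perfect-information construction for coordination in games. FSTTCS 2011.

[4] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak and N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.

[5] M. Coulombe and J. Lynch. Cooperating in video games? Impossible! Undecidability of team multiplayer games. FUN 2018.

[6] M. Coulombe and J. Lynch. Characterizing the decidability of finite state automata team games with communication. GandALF 2022. arXiv:2209.10324.

[7] E. D. Demaine and R. A. Hearn. Constraint logic: a uniform framework for modeling computation as games. CCC 2008.

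[8] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. LICS 2005.

[9] P. Gastin, N. Sznajder and M. Zeitoun. Distributed synthesis for well-connected architectures. FSTTCS 2006; *Formal Methods in System Design*, 2009.

[10] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[11] G. L. Peterson and J. H. Reif. Multiple-person alternation. FOCS 1979.

[12] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
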